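# Stability in Place of State Coverage: Extrapolation Bounds for Off-Policy Evaluation of Deterministic Policies in Smooth Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) of a deterministic policy with $d$-dimensional actions when the states it visits may have no density relative to the logged states. We assume that its closed loop is smooth and contracts at a rate $\lambda<1$. The behavior policy must have a density bounded below near the target action and satisfy two first-moment bounds. We bound the factor by which the squared error of a smooth function can grow from the logged distribution to the target distribution, up to tolerance $\varepsilon$. All bounds are uniform in the horizon and the state dimension.

With $\beta$ bounded derivatives, the worst-case factor is
$$\exp\Big((1+o(1))\frac{d\log^2(1/\varepsilon)}{2\beta^2\log(1/\lambda)}\Big).$$
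When action densities are logged, this is also the minimax sample complexity of OPE, in the worst case over time weightings. Both quantities are polynomial exactly when the allowed $j$-th derivatives grow at most like $e^{O(j^2)}$. For linear closed loops, the factor is $\varepsilon^{-o(1)}$ exactly when this growth is $e^{o(j^2)}$. The last result rests on an anti-concentration inequality for polynomials of adaptively chosen actions.

## 1 Introduction

Data from a noisy behavior policy almost never contain the action that a deterministic policy would choose. Evaluating that policy therefore requires extrapolation. Lee et al. (2024) address this with KMIFQE, which relaxes the target action by a kernel and learns the kernel's metric. For a twice differentiable Q-function, they balance a bias of order $h^2$ against a variance of order $1/(nh^d)$ in one temporal difference update.

That analysis corrects the action at a logged state. The value of the target policy, however, depends on the states that the target policy visits. The usual remedy is to assume a bounded ratio between the two state distributions. In continuous control this ratio often does not exist. A noise-free system follows a single trajectory under the target policy, and the logged trajectories can miss it with probability one.

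We ask how much extrapolation costs if state coverage is dropped and the target policy is instead assumed to stabilize the system. We measure the cost by the least $\mathsf C(\varepsilon)$ such that
$$\mathbb E_{\text{target}}[g^2]\le\varepsilon^2+\mathsf C(\varepsilon)\,\mathbb E_{\text{data}}[g^2]$$
for every smooth function $g$ of the state and action. Taking $g$ to be a Bellman residual turns this into an OPE guarantee, however the Q-function was trained. With $T=\log(1/\varepsilon)$ and $\chi=\log(1/\lambda)$, our results for $\mathsf C(\varepsilon)$ are as follows.

| Derivative bounds | Stable nonlinear loops | Stable linear loops |
|---|---|---|
| Up to order $\beta$ | $e^{(1+o(1))dT^2/(2\beta^2\chi)}$ | the same |
| Growth not $e^{O(j^2)}$ | not polynomial | not polynomial |
| Growth $e^{cj^2}$ | $\varepsilon^{-\Theta(1)}$ | $\varepsilon^{-2cd/\chi+o(1)}$ |
| Growth $e^{o(j^2)}$, including analytic | $\varepsilon^{-\Theta(1)}$ | $\varepsilon^{-o(1)}$ |

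The middle column also describes the minimax sample complexity when action densities are logged. In particular, bounded second derivatives give no estimator a dimension-free polynomial rate. For $\beta=2$, trajectory importance sampling (IS) with a nonnegative kernel needs essentially the square of the minimax sample size or more, whatever metric it uses.

## 2 Related Work

**Kernel relaxation of deterministic policies.** Kallus & Zhou (2018) introduced kernel IS for continuous-action bandits. Lee et al. (2022, 2024) added metric learning. For scalar actions and horizon $H$, Kallus & Uehara (2020) obtain mean squared error $n^{-4/(H+4)}$ with cumulative ratios. They obtain $n^{-4/5}$ when the state density ratios are bounded and can be estimated along with the Q-functions. Our bounds need no state density ratio and do not depend on $H$.

**Coverage and error transfer.** Classical analyses use density ratios (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Xie et al. (2021) measure coverage relative to a function class, and $\mathsf C(\varepsilon)$ is a coefficient of that kind. The closest work is Haußmann et al. (2026), who transfer residuals to deterministic policies by smoothing. They assume a density floor on the logged states, and for deterministic dynamics their exponent depends on the state dimension. Kalavasis et al. (2024) prove transfer inequalities for polynomials using Carbery & Wright (2001). In our setting the joint law of the actions is generated by arbitrary feedback, and we use only bounds on its one-step conditionals.

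**Stability and forgetting.** Our stability condition is contraction (Lohmiller & Slotine, 1998), a close relative of fading memory (Boyd & Chua, 1985). Pfrommer et al. (2022) use incremental stability to control distribution shift in imitation learning. Hu & Wager (2023) reweight a recent window of actions in mixing systems with bounded action ratios, and we borrow this truncation. Our signed weights adapt Smolyak's (1963) construction. Our first hard instance uses the small-ball argument of functional regression (Mas, 2012).

## 3 Background

### 3.1 Closed loops and offsets

Let $\tilde\pi$ be the target policy. We describe an action by its offset $u_t=a_t-\tilde\pi(s_t)$ and write the dynamics as
$$s_{t+1}=f_t(s_t,u_t).$$
States lie in an open convex subset $\mathcal S$ of a separable Banach space. Offsets lie in an open convex set $U\supset\mathbb I:=[-1,1]^d$. We use the maximum norm $|\cdot|$ on offsets and on products of spaces. The uniform law on $\mathbb I$, and its density, are denoted by $\nu$.

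The initial state and the maps may be random, which allows arbitrary exogenous process noise. We call $(s_0,f_0,f_1,\dots)$ the *scenario*. The target trajectory $s_t^\pi$ uses the same scenario with all offsets zero.

Rewards lie in $[-1,1]$. Given the scenario and the history through $u_t$, the reward $r_t$ has mean $R_t(s_t,u_t)$. For a probability vector $(p_t)$, the target value is
$$V=\sum_tp_t\,\mathbb E R_t(s_t^\pi,0).$$
This covers discounted values, with $p_t=(1-\gamma)\gamma^t$, as well as finite-horizon averages and terminal rewards.

### 3.2 Smoothness classes

Fix $B\ge3$ and a log-convex sequence $M_j\in[1,\infty]$ with $M_0=M_1=1$. A map $\varphi$ is *smooth* if, for each $j\ge1$ with $M_j<\infty$, it is $C^j$ and
$$\|D^j\varphi\|\le j!\,B^jM_j .$$
For an integer $\beta\ge1$, the class $C^\beta$ has $M_j=1$ for $j\le\beta$ and $M_j=\infty$ otherwise. Analytic maps correspond to $M_j\equiv1$, and Gevrey maps to $M_j=(j!)^\sigma$.

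Log-convexity implies that
$$j^{-1}\log M_j\ \text{ is nondecreasing},\qquad M_{i+1}M_{k+1}\le M_{i+k+1}.\tag{1}$$
We also define
$$x(T)=\inf_{j\ge1}\frac{T+\log M_j}{j}.\tag{2}$$
Up to a constant, $e^{-x(T)}$ is the bandwidth at which Taylor's theorem guarantees error $e^{-T}$. For $C^\beta$ we have $x(T)=T/\beta$.

## 4 The Cost of Extrapolation

Fix $\alpha\in(0,1]$ and $\lambda\in(0,1)$.

**Assumption 1 (behavior).** Given the scenario and the history, $u_t$ has a density $\mu_t\ge\alpha\nu$ and satisfies $\mathbb E|u_t|\le B$. Given the scenario, $\mathbb E\|s_t-s_t^\pi\|\le B$.

**Assumption 2 (stability).** Along every trajectory that starts in $\mathcal S$ and has offsets in $\mathbb I$,
$$\|\partial_sf_{t+k-1}\cdots\partial_sf_t\|\le B\lambda^k .$$

**Assumption 3 (smoothness).** Every $f_t$ is smooth on $\mathcal S\times U$.

The behavior policy may be discontinuous, history dependent, or a mixture of policies. The bound on $\|s_t-s_t^\pi\|$ holds whenever $\mathcal S$ has diameter at most $B$.

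The *extrapolation coefficient* $\mathsf C(\varepsilon)$ is the least constant such that
$$\mathbb E\,g(s_t^\pi,0)^2\le\varepsilon^2+\mathsf C(\varepsilon)\,\mathbb E\,g(s_t,u_t)^2\tag{3}$$
for all instances satisfying Assumptions 1–3, all $t$, and all smooth real functions $g$.

The *sample complexity* $n(\varepsilon)$ is the least number of independent trajectories that allows root mean squared error $\varepsilon$ for $V$. The guarantee must hold for every given $(p_t)$ and all such instances with smooth mean rewards. The estimator sees the states, offsets, rewards and densities $\mu_t(u_t)$.

Throughout, $T=\log(1/\varepsilon)$, $\chi=\log(1/\lambda)$ and $\varepsilon\to0$. Constants and $o(1)$ terms depend only on $d,\alpha,B,\lambda$ and $(M_j)$.

### 4.1 Finitely many derivatives

**Theorem 1.** *Under Assumptions 1–3 with the class $C^\beta$,*
$$\log\mathsf C(\varepsilon)\sim\log n(\varepsilon)\sim\frac{dT^2}{2\beta^2\chi}.$$

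A single kernel over the action history does not give this constant. The $\beta$-th derivative in an action taken $k$ steps ago can be of order $\lambda^k$. This suggests the bandwidth $(\varepsilon\lambda^{-k})^{1/\beta}$ at lag $k$, which leads to the exponent $dT^2/(2\beta\chi)$.

We gain another factor of $\beta$ by combining differences of kernels. A difference suppresses all derivatives of order below $\beta$. The remaining derivative then contracts at the rate $\lambda^\beta$ over the next block of steps. Hence only a limited number of blocks need fine bandwidths at the same time (upper bound in Appendix A.3, lower bound in Section 5.1).

Nonnegative relaxations cannot use this cancellation.

**Proposition 1.** *There is an analytic instance satisfying Assumptions 1–3 with the following property. Let $t\ge T/\chi$, and estimate $\mathbb ER_t(s_t^\pi,0)$ by ordinary trajectory IS for any stochastic relaxation of $\tilde\pi$. Root mean squared error $\varepsilon$ requires*
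$$n\ge\exp\big(dT^2/(4\chi)-O(T)\big).$$

The relaxation may use history-dependent bandwidths and metrics, chosen with knowledge of the system (proof in Section 5.3). The proposition concerns trajectory IS. The lower bound in Theorem 1 applies to every estimator, including KMIFQE.

### 4.2 The threshold for polynomial rates

**Theorem 2.** *Under Assumptions 1–3, the following are equivalent:*

1. $\log M_j=O(j^2)$;
2. $\mathsf C(\varepsilon)\le\varepsilon^{-O(1)}$;
3. $n(\varepsilon)\le\varepsilon^{-O(1)}$.

*For every $(M_j)$, there is also $c>0$ such that $\mathsf C(\varepsilon)\ge\varepsilon^{-c}$ and $n(\varepsilon)\ge\varepsilon^{-2-c}$ for small $\varepsilon$.*

To see why $j^2$ appears, differentiate once at each of the lags $L,2L,\dots,jL$. The term containing a derivative of order $j$ carries a contraction factor of about $\lambda^{Lj^2/2}$. For large $L$, this absorbs growth of order $e^{cj^2}$ (upper bound in Appendix A.4, lower bounds in Sections 5.1 and 5.2).

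### 4.3 Linear closed loops

Let $\mathsf C_{\rm lin}$ be the coefficient in (3) when the maps $f_t$ are affine in $(s,u)$. They may still be random and time varying. The function $g$ and the behavior policy remain nonlinear.

**Theorem 3.** *Under Assumptions 1–3,*
$$\log\mathsf C_{\rm lin}(\varepsilon)=(1+o(1))\frac{d\,x(T)^2}{2\chi}+O(T^{2/3}\log T).$$
*In particular, $\mathsf C_{\rm lin}(\varepsilon)=\varepsilon^{-o(1)}$ if and only if $\log M_j=o(j^2)$.*

At accuracy $\varepsilon$, the system remembers about $T/\chi$ actions. Comparing all of them with $\nu$ costs $\alpha^{-T/\chi}$, which is a power of $1/\varepsilon$. To avoid this cost, most of these actions must be left to a behavior policy that could use them to hide an error. The next inequality limits how well it can do so.

**Proposition 2.** *Let $K\ge2$ and $D\ge1$. Let $u=(u_k)$ be an adapted sequence of at most $K$ vectors in $\mathbb R^d$. Suppose each conditional law dominates $\alpha\nu$ and has first absolute moment at most $B$. Then every real polynomial $p$ of degree at most $D$ satisfies*
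$$\mathbb P\Big(|p(u)|\ge e^{-\Lambda}|p(0)|,\ \max_k|u_k|\le2BK\Big)\ge e^{-\Lambda},\qquad\Lambda=CD\sqrt K\log K,$$
*where $C$ depends only on $d,\alpha,B$.*

Such sequences are continuous analogues of the sources of Santha & Vazirani (1986). The proof follows the dominant degree of $p$ as the actions are revealed, in the spirit of the central index in Wiman–Valiron theory (Hayman, 1974). Each block in which we use the density bound lowers this degree (proofs in Appendices A.5 and A.6).

### 4.4 Error bounds for value estimates

Consider a time-homogeneous discounted MDP, so that the maps $f_t$ are i.i.d. and independent of $s_0$. Let $\mathcal TQ(s,u)=R(s,u)+\gamma\,\mathbb EQ(f_0(s,u),0)$, and let $d^\mu$ be the discounted law of $(s_t,u_t)$.

**Corollary 1.** *Under Assumptions 1–3, let $Q$ be bounded and let $g=(Q-\mathcal TQ)/G$ be smooth for some $G>0$. Put $\delta=\|g\|_{L^2(d^\mu)}$. Then*
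$$\big|(1-\gamma)\mathbb EQ(s_0,0)-V\big|\le G\inf_\varepsilon\big(\varepsilon+\delta\sqrt{\mathsf C(\varepsilon)}\big),$$
*with $\mathsf C_{\rm lin}$ in place of $\mathsf C$ for linear closed loops. As $\delta\to0$, the infimum is at most:*

- $\exp\big(-(2\beta-o(1))\sqrt{\chi\log(1/\delta)/d}\big)$ *for the class $C^\beta$;*
- $\delta^c$ *for some $c>0$, if $\log M_j=O(j^2)$;*
- $\delta^{1-o(1)}$ *if the closed loop is linear and $\log M_j=o(j^2)$.*

If $Q$ and $R$ are multiples of smooth functions, the chain rule gives the hypothesis on $g$ after enlarging $B$. In the noise-free linear case, no Q-function is needed.

**Corollary 2.** *Under Assumptions 1–3, suppose the scenario is nonrandom, the closed loop is linear, the mean rewards are smooth, and $\log M_j=o(j^2)$. Then $V$ can be estimated from $n$ i.i.d. trajectories with root mean squared error $n^{-1/2+o(1)}$. The estimator uses only offsets and rewards, and knows neither the dynamics nor the behavior policy.*

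Both corollaries are proved in Appendix A.7.

## 5 Hard Instances

All three systems below use i.i.d. offsets with law $\nu$, and $U=\mathbb R^d$.

Suppose that a smooth $g$ has $|g|\le1/2$ and
$$g(s_t^\pi,0)=\Delta\ge4\varepsilon,\qquad\mathbb Eg(s_t,u_t)^2\le q\Delta^2 .$$
Then
$$\mathsf C(\varepsilon)\ge\frac1{2q},\qquad n(\varepsilon)\ge\frac{c}{q\Delta^2}.\tag{4}$$
The first bound follows from (3). For the second, put all the weight on time $t$ and pay a reward in $\{-1,1\}$ with mean $+g$ or $-g$ at that time. The two trajectory laws have KL divergence $O(q\Delta^2)$. An estimator with error $\varepsilon$ identifies the sign with probability at least $15/16$, so Pinsker's inequality gives the claim.

### 5.1 A linear system that stores its actions

Use the Euclidean state
$$s_t=(1-\lambda)d^{-1/2}\big(u_{t-1},\lambda u_{t-2},\dots,\lambda^{K-1}u_{t-K}\big),\qquad s_0=0 .$$
This shift register satisfies Assumptions 1–3. Write $x=x(T)$, take $t=K\ge x/\chi$, and let
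$$g(s)=4\varepsilon\exp(-\|s\|^2/h^2),\qquad h=4e^{2-x}.$$
Cauchy's estimate on complex lines and polarization give $\|D^je^{-\|s\|^2}\|\le j!\,e^{2j}$. Hence $\|D^jg\|/j!\le\varepsilon e^{jx}\le M_j$ by (2), so $g$ is smooth.

Integrating coordinate by coordinate shows that (4) applies with
$$q=\prod_{k\le K}\min(1,Ch\lambda^{-k})^d\le\exp\Big(-\frac{dx^2}{2\chi}+O(x+1)\Big).$$
This proves the lower bounds in Theorems 1 and 3.

It also proves necessity of the two thresholds. Suppose $x(T)<A\sqrt T$ for all large $T$. For large $i$, take $T=(Ai)^2$. Some $j$ satisfies $T+\log M_j\le A^2ij$, which forces $j\ge i$. By (1), $\log M_i\le A^2i^2$. A polynomial bound on $\mathsf C$ or $n$ gives this for some $A$. The bound $\mathsf C_{\rm lin}=\varepsilon^{-o(1)}$ gives it for every $A>0$.

### 5.2 An analytic system in which exploration erases the signal

Let $\mathcal S=(-2,2)$, $s_0=1$, $s_{t+1}=\lambda s_t\cos u_t^{(1)}$ and $g=s/4$. Choose $t$ so that $\Delta=\lambda^t/4$ lies in $[4\varepsilon,4\varepsilon/\lambda)$. Then $q=(\mathbb E\cos^2u^{(1)})^t\le\varepsilon^c$, and (4) gives the last claim of Theorem 2.

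If $\lambda=1$ were allowed, the same example would give $\mathsf C(\varepsilon)=\infty$ for small $\varepsilon$. Strict contraction therefore cannot be dropped.

### 5.3 A system that penalizes every relaxation

Let $\mathcal S=(-1,1)$, $s_0=0$ and
$$s_{t+1}=\lambda s_t+\frac{1-\lambda}{4d}\sum_{i=1}^d\big(1-\cos u_t^{(i)}\big).$$
Then $0\le s_t\le1/2$. Pay a reward in $\{-1,1\}$ with mean $-s_t$ at time $t$, so that the target value is zero.

Let $Z$ be the trajectory ratio of a relaxed policy. If the bias is at most $\varepsilon$, that policy gives probability at least $1/2$ to $E=\{s_t\le2\varepsilon\}$. On $E$ we have $|u_{t-k}|^2\le C\varepsilon\lambda^{-k}$ for $1\le k\le t$. Under the behavior policy, therefore,
$$\mathbb P(E)\le\exp\big(-dT^2/(4\chi)+O(T)\big).$$
Cauchy–Schwarz gives $\mathbb EZ^2\ge1/(4\mathbb P(E))$. The reward noise gives $\operatorname{Var}(Zr_t)\ge\frac34\mathbb EZ^2$. This proves Proposition 1.

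## 6 Conclusion

In smooth systems, contraction of the target loop can replace state coverage. We determined the leading exponent of the cost for finitely many derivatives, the smoothness threshold for polynomial cost, and the threshold for subpolynomial cost in linear loops.

The assumptions are substantial. Contraction must hold throughout a convex state set, and smoothness of the closed loop excludes hard contacts and generally requires a smooth target policy. The constant in Theorem 1 is a worst case over time weightings and may be smaller for a fixed discount factor. We have not determined the polynomial exponent in Theorem 2, and we have not tested the estimators empirically.

## A Derivations and Proofs

### A.1 Reduction to a window of actions

Fix $t$, a smooth $g$, and a window length $K$ with $3T/\chi\le K=O(T)$. Write $v_k=u_{t-k}$ for $0\le k<K$. If the trajectory is shorter than the window, prepend constant maps with value $s_0$ and independent dummy offsets with law $\nu$.

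Given the scenario and the state $s$ at the start of the window, $g(s_t,u_t)$ is a function $F_s(v)$. We call it a *response*. Stability and convexity of $\mathcal S$ give
$$|F_s(0)-g(s_t^\pi,0)|\le B^2\lambda^{K-1}\|s-s^\pi_{t-K+1}\|.\tag{5}$$
At the logged state, the right side has mean $O(e^{-3T})$ given the scenario.

Suppose a function $W$ on $\mathbb I^K$ satisfies
$$\Big|\int WF\,d\nu^K-F(0)\Big|\le\varepsilon/4\quad\text{for every response }F.\tag{6}$$
Put $Z=W(v)\prod_k\nu(v_k)/\mu_{t-k}(v_k)$, with $Z=0$ outside $\mathbb I^K$. Given the scenario and the history before the window,
$$\mathbb E[Zg(s_t,u_t)]=\int WF_s\,d\nu^K,\qquad\mathbb EZ^2\le\alpha^{-K}\|W\|_2^2 .$$
By (5) and (6), the mean of $Zg(s_t,u_t)$ given the scenario is within $\varepsilon/2$ of $g(s_t^\pi,0)$. Apply Cauchy–Schwarz, square, and average over scenarios to bound $\mathsf C$. To bound $n$, estimate each time's value by the sample mean of $Zr_t$ and combine the times by Minkowski's inequality. This gives
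$$\mathsf C(\varepsilon)\le2\alpha^{-K}\|W\|_2^2,\qquad n(\varepsilon)\le\big\lceil2\varepsilon^{-2}\alpha^{-K}\|W\|_2^2\big\rceil.\tag{7}$$

In A.2–A.4 we treat $g$ as the last transition, with values in $\mathbb R$. This only changes the constant in Assumption 2. A response is then a $K$-step flow.

### A.2 Derivatives of the flow

**Lemma 1.** *Fix $\lambda'\in(\lambda,1)$. There is $A$ such that every $L$-step flow $\Phi(s,v)$ on $\mathcal S\times\mathbb I^L$ satisfies, whenever $M_j<\infty$,*
$$\|D^j\Phi\|\le j!A^jM_j,\qquad\|D^{j-1}\partial_s\Phi\|\le j!A^jM_j\,\lambda'^L\qquad(j\ge1).$$
*The constant $A$ does not depend on $L$.*

*Proof.* We use Faà di Bruno's inequality
$$\frac{\|D^j(f\circ y)\|}{j!}\le\sum_{l}\frac{\|D^lf\|}{l!}\sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}\prod_i\frac{\|D^{j_i}y\|}{j_i!}.$$
By (1), $M_l\prod_iM_{j_i}\le M_j$ and $M_{l+1}\prod_iM_{j_i}\le M_{j+1}$.

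Write $J_t=\partial_sf_t(s_t,u_t)$. Then $D^js_{t+1}=J_tD^js_t+E_{t,j}$. Here $\|E_{t,1}\|\le B$, and for $j\ge2$ the term $E_{t,j}$ collects the contributions with $l\ge2$. Sum this recursion using Assumption 2. By induction on $j$, we get $\|D^j(s_t,u_t)\|\le j!M_ja_j$, where $a(X)=\sum_{j\ge1}a_jX^j$ solves
$$a=cX+c\sum_{l\ge2}(Ba)^l,\qquad c=B+\frac{B^2}{1-\lambda}.$$
The series converges near zero by the analytic implicit function theorem. This proves the first bound.

For $j\ge1$, the quantity $\|D^jJ_t\|/(j!M_{j+1})$ is at most the $j$-th coefficient of
$$e(X)=\sum_{l\ge1}(l+1)B^{l+1}a(X)^l .$$
Differentiate $\partial_s\Phi=J_{L-1}\cdots J_0$ by Leibniz's rule. A run of $k$ undifferentiated factors has norm at most $B\lambda^k$. Using (1), $\|D^j\partial_s\Phi\|/(j!M_{j+1})$ is therefore at most the $j$-th coefficient of $B(\lambda+Be(X))^L$.

Since $e(0)=0$, some $X_0>0$ satisfies $\lambda+Be(X_0)\le\lambda'$. That coefficient is then at most $B\lambda'^LX_0^{-j}$. ∎

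### A.3 Proof of the upper bound in Theorem 1

Fix $\lambda'\in(\lambda,1)$ and $\zeta>0$, and put $\chi'=\log(1/\lambda')$. Split the window into $b=O(\sqrt T)$ blocks of length $L=\lceil\sqrt T\rceil$, numbered backward in time. Let $\Phi_m$ be the flow of block $m$, and let $\eta=\lambda'^L$. The constants below do not depend on $L$.

**Kernels.** Choose $c_1,\dots,c_\beta$ such that $\sum_ic_i(i/\beta)^k=\mathbf 1\{k=0\}$ for $0\le k<\beta$. Define the signed measure
$$\kappa_h=\sum_{i=1}^\beta c_i\operatorname{Unif}\big((ih/\beta)\,\mathbb I^L\big).$$
It has bounded total variation, and it maps each polynomial of degree below $\beta$ to its value at zero.

Put $h_j=\eta^{2\beta+j}$, $\Delta_0=\kappa_{h_0}$, and $\Delta_j=\kappa_{h_j}-\kappa_{h_{j-1}}$ for $j\ge1$. For $\mathbf j=(j_1,\dots,j_b)$, let
$$I_{\mathbf j}=\int F\,d(\Delta_{j_1}\otimes\dots\otimes\Delta_{j_b}).$$
Call block $m$ *active* if $j_m\ge1$. If the active blocks are $m_1<m_2<\cdots$, define the height
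$$H(\mathbf j)=\max_r\,(j_{m_r}+r),\qquad H(\mathbf 0)=0 .$$

**Bound on one term.** We claim that
$$|I_{\mathbf j}|\le C^b\eta^{\beta(H(\mathbf j)-2)}\qquad(\mathbf j\ne\mathbf 0).\tag{8}$$
Let $\varphi_0$ be the identity on $\mathbb R$, and set
$$\varphi_m(s)=\int\varphi_{m-1}(\Phi_m(s,v))\,\Delta_{j_m}(dv),\qquad N_m=\max_{1\le i\le\beta}\|D^i\varphi_m\|_\infty .$$
Then $I_{\mathbf j}$ is a value of $\varphi_b$. Every derivative of $\Phi_{m+1}$ in $s$ is $O(\eta)$ by Lemma 1. The chain rule therefore gives
$$N_{m+1}\le C\sum_{l=1}^\beta\eta^l\|D^l\varphi_m\|_\infty.\tag{9}$$
If block $m$ is active, $\Delta_{j_m}$ annihilates all polynomials of degree below $\beta$. Taylor expansion in $v$ then gives
$$\|D^i\varphi_m\|_\infty\le Ch_{j_m-1}^{\beta-i}N_{m-1}\qquad(0\le i<\beta).\tag{10}$$

By (9), $N_{m+1}\le C\eta N_m$ for every $m$. If $m$ is active, (9) and (10) improve this to
$$N_{m+1}\le C\big(\eta^\beta N_m+\eta^{2\beta}N_{m-1}\big).$$
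Define $e_0=0$. Let $e_{m+1}=e_m+\beta$ if $m$ is active, and $e_{m+1}=e_m+1$ otherwise. Since $e_m\le e_{m-1}+\beta$, induction gives $N_m\le C^m\eta^{e_m}$.

For $m=m_r$ we have $e_{m-1}\ge\beta(r-2)$. By (10) with $i=0$,
$$\|\varphi_m\|_\infty\le C^m\eta^{\beta(j_m+r-2)}.$$
Each remaining block multiplies the supremum norm by at most $C$. Choosing the best $r$ proves (8).

**Truncation.** At most $H^b$ indices have height $H\ge1$, so $\sum I_{\mathbf j}$ converges absolutely. The sum over $\max_m j_m\le J$ equals $\int F\,d\kappa_{h_J}^{\otimes b}$, which tends to $F(0)$.

Let $W\nu^K$ be the sum of the product measures with height at most
$$H_0=\Big\lceil\frac{(1+\zeta)T}{\beta\chi'L}\Big\rceil .$$
The error is at most $\sum_{H>H_0}(CH)^b\eta^{\beta(H-2)}$. Consecutive terms have ratio at most $e^{b/H_0}\eta^\beta=o(1)$. The sum is thus at most $e^{O(\sqrt T\log T)}\varepsilon^{1+\zeta}$, which proves (6).

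**Size of the weights.** A retained index satisfies $\sum_mj_m\le\sum_r(H_0-r)_+\le H_0^2/2$. The density of its product measure relative to $\nu^K$ is at most
$$\prod_mC(\beta/h_{j_m})^{Ld}\le\exp\Big(\tfrac12d\chi'L^2H_0^2+O(T^{3/2})\Big).$$
Both the number of retained indices and $\|W\|_1$ are $e^{O(\sqrt T\log T)}$. Since $\|W\|_2^2\le\|W\|_\infty\|W\|_1$,
$$\log\|W\|_2^2\le\frac{(1+\zeta)^2dT^2}{2\beta^2\chi'}+O(T^{3/2}).$$
Apply (7), and let $\zeta\downarrow0$ and $\lambda'\downarrow\lambda$. ∎

### A.4 Proof of the upper bound in Theorem 2

Assume $\log M_j=O(j^2)$, and fix $\lambda'=e^{-\chi'}\in(\lambda,1)$. By Lemma 1 there is $c$, independent of $L$, such that $\|D^j\Phi\|\le e^{cj^2}$. There is an extra factor $\lambda'^L$ if at least one derivative is in $s$.

Put $c_1=2c+3$, fix $L$ with $\chi'L\ge2c_1+c+1$, and define
$$\|\varphi\|_*=\sup_{j\ge1}e^{-c_1j^2}\|D^j\varphi\|_\infty .$$

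**One block.** Let $\partial$ be the identity or a derivative in one scalar action coordinate. We claim that, for every $v$,
$$\|\partial(\varphi\circ\Phi)(\cdot,v)\|_*\le C\|\varphi\|_*.\tag{11}$$
Taking $j$ derivatives in $s$ gives $n\in\{j,j+1\}$ derivatives in total. Faà di Bruno's formula sums over partitions of them. Consider partitions with $k+1$ parts, and put $m=n-k-1$.

- There are at most $n^{2m}\le e^{2m(k+m)}$ such partitions.
- At least $k$ of the parts contain a derivative in $s$.
- The squares of the part sizes sum to at most $(m+1)^2+k$.

Since $j\ge k+m$, their total contribution divided by $e^{c_1j^2}\|\varphi\|_*$ is at most
$$\exp\Big(c_1(k+1)^2-c_1(k+m)^2+c(m+1)^2+ck+2m(k+m)-\chi'Lk\Big)\le e^{c_1+2c-k-m^2}.$$
Summing over $k$ and $m$ proves (11).

**Mixed derivatives.** Split the window into $b$ blocks of length $L$. Choose a nonempty set of scalar action variables with at most one in each block. Iterate (11) backward in time. At the oldest block that contains a chosen variable, use $\|\partial(\varphi\circ\Phi)\|_\infty\le C\|\varphi\|_*$. The mixed derivative of $F$, once in each chosen variable, is therefore bounded by $C^b$.

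The $N=Kd$ scalar variables split into $Ld$ classes, each containing one variable from every block.

**Weights.** Put $h=4^{-Ld}$. For each scalar variable, use
$$\Delta_0=\operatorname{Unif}[-h,h],\qquad\Delta_j=\operatorname{Unif}[-h^{j+1},h^{j+1}]-\operatorname{Unif}[-h^j,h^j]\quad(j\ge1).$$
For a nonzero $\mathbf j\in\mathbb N^N$, some class carries at least $1/(Ld)$ of $|\mathbf j|=\sum_i j_i$. Each $\Delta_j$ with $j\ge1$ has mass zero. The mixed derivative bound in that class therefore gives
$$\Big|\int F\,d\bigotimes_i\Delta_{j_i}\Big|\le C^Nh^{|\mathbf j|/(Ld)}=C^N4^{-|\mathbf j|}.$$
As in A.3, these terms and the term $\mathbf j=\mathbf 0$ sum to $F(0)$. Those with $|\mathbf j|>J$ contribute at most $(2C)^N2^{-J}$, which is below $\varepsilon/4$ for some $J=O(T)$.

The remaining terms define a $W$ that satisfies (6), with $\|W\|_\infty\le(2/h)^{N+J}=e^{O(T)}$. Now apply (7). ∎

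### A.5 Proof of Proposition 2

We use the following fact. If $q$ is a polynomial of degree at most $S$ in $n$ variables, then
$$\text{every coefficient of }q\text{ is at most }(C_0n)^S\|q\|_{L^2(\operatorname{Unif}[-1,1]^n)}\text{ in modulus.}\tag{12}$$
Indeed, its orthonormal Legendre expansion has at most $(n+1)^S$ terms, and each basis polynomial has coefficients bounded by $C^S$.

Put $R=2BK$. Split the sequence, in time order, into $b\le\lceil\sqrt K\rceil$ blocks of length at most $m=\lceil\sqrt K\rceil$. Given the past, all offsets in a block are bounded by $R$ with probability at least $1/2$. This settles the case $p=0$, so assume $p\ne0$. Put $n=md$ and $\rho=\max(8R,12C_0^2n^3)$.

**The potential.** At stage $i$, the blocks before $i$ have been substituted into $p$. Give each variable in block $l\ge i$ the weight $\rho^{1+3(l-i)}$. The weight of a monomial is the product of the weights of its variables, with multiplicity. Let $\|\cdot\|$ be the resulting weighted $\ell^1$ norm on coefficients.

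Let $N$ be the largest norm of a homogeneous part. Let the *index* $j$ be the largest degree that attains it. Initially $N\ge|p(0)|$ and $j\le D$. After the last block, $N=|p(u)|$.

Let $p^{s,e}$ be the part of degree $s$ in block $i$ and degree $e$ in the later blocks. Its norm is at most $N$. After values bounded by $R$ are substituted for block $i$, its norm is at most $(R/\rho)^sN$.

Let $N'_e$ be the norm of the degree-$e$ part after this substitution, still with the stage-$i$ weights. Then $N_e'\le2N$. With the stage-$(i+1)$ weights, this norm becomes $\rho^{-3e}N'_e$.

Since $\sum_s\|p^{s,j-s}\|=N$, some $s\ge0$ satisfies $\|p^{s,j-s}\|\ge2^{-s-1}N$. Take the least such $s$.

**Case $s=0$.** With probability at least $1/2$, the block is bounded by $R$. In that event,
$$N'_j\ge N/2-N\sum_{s'\ge1}(R/\rho)^{s'}\ge N/4 .$$
For $e>j$ we have $2\rho^{-3e}<\rho^{-3j}/4$. Hence the index does not increase, and the new potential is at least $\rho^{-3D}N/4$.

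**Case $s\ge1$.** The block has at most $n^s$ monomials of degree $s$. The coefficient of one of them, a polynomial of degree $j-s$ in the later blocks, has norm at least $(4n\rho)^{-s}N$. Let $\ell$ be a linear functional of norm one that attains this norm. Define a scalar polynomial in the variables of block $i$ by
$$q=\ell\Big(\sum_{s'\ge0}p^{s',j-s}\Big).$$

On the unit cube, the degree-$s'$ part of $q$ is bounded by $\rho^{-s'}N$. Thus $|q|\le2N$ there, and the degrees above $2s$ contribute at most $\rho^{-2s}N$. By (12), the part of degree at most $2s$ has $L^2$ norm at least
$$(4n\rho)^{-s}(C_0n)^{-2s}N\ge3\rho^{-2s}N .$$
Hence $\|q\|_2\ge2\rho^{-2s}N$. Together with $|q|\le2N$, this shows that $|q|\ge\rho^{-2s}N$ on a subset of the cube of uniform measure at least $\rho^{-4D}/2$.

The block falls in this subset with conditional probability at least $\alpha^m\rho^{-4D}/2$. In that event, the new norm in degree $j-s$ is at least $\rho^{-3j+s}N$. Every degree $e\ge j$ has new norm at most $2\rho^{-3j}N$. So the index strictly decreases, and the new potential is at least $\rho^{-3D}N$.

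**Conclusion.** Call a stage successful if the event specified in its case occurs. By backward induction, if $r$ stages remain and the index is $j$, all of them succeed with conditional probability at least $(\rho^{-4D}/2)^r\alpha^{mj}$.

Thus, with probability at least $(\rho^{-4D}/2)^b\alpha^{mD}$, all offsets are bounded by $R$ and
$$|p(u)|\ge(\rho^{-3D}/4)^b|p(0)|.$$
Both factors are at least $e^{-CD\sqrt K\log K}$. ∎

### A.6 Proof of the upper bound in Theorem 3

We first treat $T$ as a large free parameter and take $K=\lceil3T/\chi\rceil$. By linearity, every response has the form
$$F(v)=g\Big(y+\sum_kG_kv_k\Big),\qquad\|G_k\|\le C\lambda^k .$$
Let $j\le\lceil T^{2/3}\rceil$ minimize $x'=(T+\log M_j)/j$. By (1),
$$x'\le\min\big(T,\;x(T)+T^{1/3}\big),\qquad M_i\le e^{ix'}\quad(i\le j).$$

Put $K_1=\lceil2x'/\chi+T^{2/3}\rceil$. Call a lag $k$ *near* if $k<K_1$, and *far* otherwise. Set
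$$h_k=\min\big(1,\;e^{-x'}T^{-2}\lambda^{-k}\big),$$
which equals $1$ at far lags. Let $\mathcal R\subset U^K$ be the set on which $|v_k|\le h_k$ at near lags and $|v_k|\le2BK$ at far lags.

The *age* of a monomial is the sum of the lags of its far variables, with multiplicity. Let $\mathcal P$ be the span of the monomials of degree below $j$ and age at most $4T/\chi$. Its dimension is at most $(dK+1)^j=e^{O(T^{2/3}\log T)}$.

**Approximation.** Put $b_k=Be^{x'}h_k\|G_k\|$. Then $b_k\le CT^{-2}$ at near lags and $b_k\le C\lambda^{k/2}$ at far lags. For large $T$,
$$\sigma:=d\sum_{\rm near}b_k+2BKd\sum_{\rm far}b_k\lambda^{-k/4}\le\tfrac12 .$$
On $\mathcal R$, the Taylor polynomial of $F$ of degree $j-1$ has error at most $M_je^{-jx'}\sigma^j\le e^{-T}$.

Multiply each of its monomials by $\lambda^{-\text{age}/4}$. On $\mathcal R$, the moduli of the resulting monomials of degree $i$ sum to at most $\sigma^i$. Deleting the monomials of age above $4T/\chi$ therefore changes the Taylor polynomial by at most $e^{-T}$. Hence some $p\in\mathcal P$ satisfies
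$$p(0)=F(0),\qquad|F-p|\le2e^{-T}\ \text{ on }\mathcal R.\tag{13}$$

**Far lags.** Fix any $p\in\mathcal P$, and condition on the scenario and the history before the window. Divide the far lags into dyadic ranges $[k,2k)$ with $k=2^iK_1$. The degree of $p$ in one range is at most $4T/(\chi k)$.

Apply Proposition 2 to the ranges from oldest to newest. Each time, substitute the older offsets and set the newer ones to zero. The exponents sum to
$$\Lambda=O\Big(\sum_{k=2^iK_1}Tk^{-1/2}\log T\Big)=O(T^{2/3}\log T).$$
So with probability at least $e^{-\Lambda}$, the far offsets are bounded by $2BK$ and $|p(v_{\rm far},0)|\ge e^{-\Lambda}|p(0)|$.

**Near lags.** Given the earlier history, the law of the near offsets dominates $q$ times the uniform law on $\prod_{k<K_1}h_k\mathbb I$, where $q=\alpha^{K_1}\prod_kh_k^d$. Summing the logarithms of the bandwidths gives
$$\log\frac1q\le\frac{d(x'+2\log T)^2}{2\chi}+O(x'+T^{2/3})\le(1+o(1))\frac{d\,x(T)^2}{2\chi}+O(T^{2/3}\log T).$$
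Rescale the near variables and apply (12). After enlarging $\Lambda$ by a constant factor, the $L^2$ norm of $p(v_{\rm far},\cdot)$ under this uniform law is at least $e^{-\Lambda}|p(v_{\rm far},0)|$.

Combining the far and near lags, any function $F$ with $|F-p|\le\delta$ on $\mathcal R$ satisfies
$$\mathbb E[F^2\mathbf 1_{\mathcal R}]\ge e^{-\Lambda}q\,\big(e^{-2\Lambda}|p(0)|-\delta\big)_+^2 .$$
Consequently,
$$|p(0)|\le e^{3\Lambda}\Big(\delta+q^{-1/2}\,\mathbb E[F^2\mathbf 1_{\mathcal R}]^{1/2}\Big).\tag{14}$$

**Choice of $T$.** Put $T_0=\log(1/\varepsilon)$ and $T=T_0+CT_0^{2/3}\log T_0$ with $C$ large. Combine (5), (13) and (14), and average over the history before the window. Given the scenario,
$$|g(s_t^\pi,0)|\le\varepsilon/2+e^{3\Lambda}q^{-1/2}\,\mathbb E[g(s_t,u_t)^2]^{1/2}.$$
Hence $\mathsf C_{\rm lin}(\varepsilon)\le2e^{6\Lambda}/q$. By (2), $x(T)\le(T/T_0)x(T_0)$, which gives the stated upper bound.

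Finally, suppose $\log M_j=o(j^2)$. Taking $j=\lceil A\sqrt T\rceil$ in (2) gives $x(T)\le(1/A+o(1))\sqrt T$ for every fixed $A$. Thus $x(T)^2=o(T)$ and $\mathsf C_{\rm lin}(\varepsilon)=\varepsilon^{-o(1)}$. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** Telescoping along the target trajectory gives
$$(1-\gamma)\mathbb EQ(s_0,0)-V=G\sum_t(1-\gamma)\gamma^t\,\mathbb Eg(s_t^\pi,0).$$
By Cauchy–Schwarz and (3), the right side is at most $G(\varepsilon^2+\mathsf C(\varepsilon)\delta^2)^{1/2}$ in modulus. The three rates follow by inserting Theorems 1–3 and choosing $\varepsilon$. ∎

**Corollary 2.** We use the standard oracle inequality for bounded least squares (Györfi et al., 2002, Chapter 11). For bounded responses and a uniformly bounded subset of a linear space of dimension $P$, the expected squared $L^2$ error is at most a constant times the sum of the best squared approximation error and $P\log n/n$.

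Take $T=\log n$ in A.6, so that $e^\Lambda$, $1/q$ and $\dim\mathcal P$ are all $n^{o(1)}$. Fix $t$, and let $F$ be the response of $R_t$ started from $s^\pi_{t-K+1}$. It is nonrandom, and $F(0)=R_t(s_t^\pi,0)$. By linearity, stability and Assumption 1,
$$\mathbb E|R_t(s_t,u_t)-F(v)|=O(n^{-3}).$$
Both terms are bounded, so the mean squared difference is also $O(n^{-3})$.

Let $p$ be the polynomial in (13). Among the members of $\mathcal P$ bounded by $2$ on $\mathcal R$, let $\hat p$ be the least-squares fit of $r_t$ on the trajectories with $v\in\mathcal R$. The oracle inequality gives
$$\mathbb E\|(\hat p-p)\mathbf 1_{\mathcal R}\|_2^2\le n^{-1+o(1)}.$$
Apply (14) to $\hat p-p\in\mathcal P$ with $\delta=0$. This yields $\mathbb E|\hat p(0)-F(0)|^2\le n^{-1+o(1)}$, uniformly in $t$. Averaging the estimates with weights $p_t$ and using Minkowski's inequality completes the proof. ∎
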